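# A short proof of span convergence for target-sensitive control of finite aperiodic unichain Markov processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gosavi proved that value iteration and relative value iteration converge in span for finite Markov decision processes with a semi-variance penalty, under a condition on stacked products of transition matrices. We prove this theorem by applying one elementary inequality twice, each time to a single Markov chain. No fixed-point theorem, ergodicity-coefficient estimate or previously known solution of the Bellman equation is used. We assume only that the matrix of each stationary policy has a power with a positive column, which is strictly weaker than Gosavi's condition. As an application, we prove convergence of his semi-Markov dynamic programming algorithm for regular chains, positive mean transition times, two-time-scale step sizes and a projection interval containing the optimal score.

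**Keywords:** relative value iteration, span, semi-variance, average reward, semi-Markov control.

## 1. INTRODUCTION

Target semi-variance measures risk in a Markov decision process (MDP) by the squared shortfall of the rewards below a target. Gosavi [9] developed dynamic programming (DP) for this criterion. His central convergence result, Theorem 3 of [9], says that value iteration (VI) converges in span to an optimal solution and that relative value iteration (RVI) makes the same decisions.

Such results have been proved in two main ways. The first, used in [9], shows that a power of the Bellman operator contracts the span [11, 7, 13]. It needs (i) a comparison of matrix products along two sequences of policies, (ii) an ergodicity-coefficient inequality, and (iii) a fixed-point or Cauchy argument modulo constants. The second assumes only aperiodicity of stationary policies [6, 10, 14]. It needs (iv) a solution of the Bellman equation in advance, (v) the limit theorem for Markov chains, and (vi) separate handling of any transient states.

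The proof given here needs none of (i)–(vi). We subtract linear growth from the iterates and let $h$ be the componentwise upper limit of what remains. The gap between $h$ and these iterates then satisfies $z^{k+1}\le Pz^k$ for one fixed stochastic matrix $P$, and this forces it to zero. Convergence and the Bellman equation are obtained together.

Convergence under our weaker assumption is known ([14]; Theorem 8.5.4 of [13]), so our contribution is the proof. Its ingredients have precedents. Inequality (4) below is the classical Markov–Doeblin bound, which White [16] used for RVI with a column common to all policy sequences. Lemma 1 follows Gaubert and Gunawardena [8], who pass from an orbit of bounded span to a growth rate and then build an eigenvector by iterating from a lower limit. Bounds on the span in terms of the Bellman residual are studied in [17]. Choosing a policy that is greedy for an upper limit is a device of the second approach above. What we add is that this device needs only boundedness, and that (4) then finishes the argument at all states at once.

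Section 2 fixes the notation. Section 3 proves the theorem and then applies it to the semi-MDP (SMDP) algorithm of [9]. Section 4 gives an example, and Section 5 concludes. The reinforcement learning results of [9] are not considered.

## 2. SEMI-VARIANCE

The state set $\mathscr S$ and the action sets $\mathscr A(i)$ are finite. A transition from $i$ to $j$ under action $a$ has probability $p(i,a,j)$, reward $r(i,a,j)$ and duration $t(i,a,j)$. For a target $\tau$ and a penalty weight $\theta>0$, put

$$w(i,a,j)=r(i,a,j)-\theta\left[\max\{0,\ \tau t(i,a,j)-r(i,a,j)\}\right]^2 .$$

Let $\bar w(i,a)$ and $\bar t(i,a)>0$ be the means of $w$ and $t$ over $j$. In the MDP, $t\equiv1$. The form of $\bar w$ plays no role below, so the results hold for any real rewards.

Policies are stationary and deterministic, so there are finitely many. A policy $\mu$ has transition matrix $P_\mu$ and vectors $w_\mu(i)=\bar w(i,\mu(i))$ and $t_\mu(i)=\bar t(i,\mu(i))$.

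**Condition C:** For each policy $\mu$ there are a state $s$, an integer $N\ge1$ and a number $\delta>0$, all depending on $\mu$, such that $P_\mu^N(i,s)\ge\delta$ for every $i$.

Throughout [9] every chain is regular, i.e., some power of $P_\mu$ is positive. This gives Condition C at once. The stacked-matrix hypothesis of Theorem 3 of [9] also implies Condition C, even without regularity (see Appendix A).

Under Condition C the state $s$ is reachable from every state, so $P_\mu$ has a unique stationary distribution $\Pi_\mu$, written as a row vector. As in [9], the score of $\mu$ and the optimal score are

$$\phi_\mu=\frac{\Pi_\mu w_\mu}{\Pi_\mu t_\mu},\qquad \phi^*=\max_\mu\phi_\mu. \tag{1}$$

Inequalities between vectors are componentwise, $e$ is the vector of ones, $\|\cdot\|$ is the maximum norm, and $sp(x)=\max x-\min x$.

**Definition 1.** For $x\in\mathbb R^{\mathscr S}$, let $L_\mu x=w_\mu+P_\mu x$ and

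$$Lx(i)=\max_{a\in\mathscr A(i)}\Big[\bar w(i,a)+\sum_j p(i,a,j)x(j)\Big]. \tag{2}$$

A policy $\mu$ is *greedy* for $x$ if $L_\mu x=Lx$.

For all vectors $x,y$ and scalars $c$,

$$x\le y\Rightarrow Lx\le Ly,\qquad L(x+ce)=Lx+ce,\qquad \|Lx-Ly\|\le\|x-y\|. \tag{3}$$

The first two properties are immediate from (2), and together they give the third.

## 3. DP ALGORITHMS

**MDP:** Fix a starting vector $J^0$, a state $i^*$ and a tolerance $\varepsilon>0$.

**Steps in VI:** Compute $J^{k+1}=LJ^k$. When $sp(J^{k+1}-J^k)<\varepsilon$, stop and return a policy greedy for $J^k$.

**Steps in RVI:** Set $R^0=J^0-J^0(i^*)e$ and compute $R^{k+1}=LR^k-(LR^k)(i^*)e$. When $sp(R^{k+1}-R^k)<\varepsilon$, stop and return a policy greedy for $R^k$.

Limits refer to these sequences continued without stopping.

Let $\mu,s,N,\delta$ be as in Condition C. For every vector $x$,

$$\delta\,[\max x-x(s)]\ \le\ \max x-\max P_\mu^Nx. \tag{4}$$

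Indeed, for a suitable $i$ the right side equals $\sum_jP_\mu^N(i,j)[\max x-x(j)]$. All terms are nonnegative, and we keep only the term $j=s$.

**Lemma 1:** Under Condition C, there is a scalar $\phi$ such that the sequence $J^k-k\phi e$ is bounded.

**Proof:** By (3), $\|L^kJ^0-L^k0\|\le\|J^0\|$, so we may take $J^0=0$. With $W=\max|\bar w|$, (3) also gives $\|J^{k+1}-J^k\|\le\|J^1\|\le W$.

If $\mu$ is greedy for $J^k$, then $P_\mu J^k-J^k=J^{k+1}-J^k-w_\mu$ has norm at most $2W$. Telescoping gives $\|P_\mu^NJ^k-J^k\|\le2NW$. Adding (4) for $x=J^k$ and $x=-J^k$ yields $sp(J^k)\le4NW/\delta$. There are finitely many policies, so $sp(J^k)$ is bounded.

Put $a_k=\min J^k$ and $b_k=\max J^k$. By (3), $J^l+a_ke\le J^{l+k}\le J^l+b_ke$ for all $l$. Hence $ma_ke\le J^{mk}\le kb_me$ for all $k,m\ge1$, so $a_k/k\le b_m/m$. The number $\phi=\sup_k a_k/k$ therefore satisfies $a_k\le k\phi\le b_k$, and so $\|J^k-k\phi e\|\le sp(J^k)$. □

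The next result contains Theorem 3 of [9].

**Theorem 1:** Suppose the MDP satisfies Condition C, and let $J^0$ be arbitrary.

(a). $J^k-k\phi^*e$ converges to a vector $h$ with $Lh=h+\phi^*e$. In particular, $sp(J^k-h)\to0$ and VI stops for every $\varepsilon>0$. Every policy greedy for $h$, or for $J^k$ with $k$ large enough, is optimal. The score of the returned policy is within $\varepsilon$ of $\phi^*$.

(b). VI and RVI have the same maximizing actions at every iteration and stop at the same iteration. With the same rule for ties, they return the same policy. Moreover, $R^k\to h-h(i^*)e$.

**Proof:** (a). Let $x^k=J^k-k\phi e$ be the bounded sequence of Lemma 1, so that $x^{k+1}+\phi e=Lx^k$. Define

$$h(i)=\limsup_{k\to\infty}x^k(i),\qquad z^k=h-x^k.$$

For each $\eta>0$ we have $x^k\le h+\eta e$ for large $k$, and then $x^{k+1}+\phi e\le Lh+\eta e$ by (3). Thus $h+\phi e\le Lh$. Fix a policy $\mu$ greedy for $h$. Then

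$$z^{k+1}=h+\phi e-Lx^k\ \le\ L_\mu h-L_\mu x^k=P_\mu z^k. \tag{5}$$

So $\max z^k$ is nonincreasing and has a finite limit $c$. By (4) and (5),

$$0\le\delta\,[\max z^k-z^k(s)]\le\max z^k-\max z^{k+N}\to0,$$

and hence $z^k(s)\to c$. But $\liminf_k z^k(i)=0$ for every $i$, by the definition of $h$. Taking $i=s$ gives $c=0$. Then $\limsup_kz^k(i)\le0$ for every $i$, so $x^k\to h$.

The rest is routine. In the limit, $Lh=h+\phi e$ and $J^{k+1}-J^k\to\phi e$, so VI stops. For every policy $\nu$ and vector $x$, (1) gives

$$\phi_\nu=\Pi_\nu(L_\nu x-x)\le\Pi_\nu(Lx-x), \tag{6}$$

with equality if $\nu$ is greedy for $x$. Taking $x=h$ shows that $\phi=\phi^*$ and that policies greedy for $h$ are optimal. A policy greedy for infinitely many $J^k$ is greedy for the corresponding $x^k$, and hence for $h$. As there are finitely many policies, only optimal ones are greedy for large $k$.

Finally, let $d$ be the returned policy. Taking $x=J^k$ in (6) gives Odoni's bounds [12], $\phi^*\le\max(J^{k+1}-J^k)$ and $\phi_d\ge\min(J^{k+1}-J^k)$. Thus $\phi^*-\phi_d<\varepsilon$.

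(b). By (3) and induction, $R^k-J^k$ is a multiple of $e$. Such a shift changes neither maximizing actions nor spans. Since $R^k(i^*)=0$, we have $R^k=x^k-x^k(i^*)e\to h-h(i^*)e$. □

**SMDP:** The proof of the main theorem is complete. We now use it to treat the other DP result of [9], Theorem 4 there, without the shortest-path lemma of [9] or the stochastic approximation theorem of [1]. Define $f(Q)=\max_bQ(i^*,b)$ and

$$T_\psi Q(i,a)=\bar w(i,a)-\psi\,\bar t(i,a)+\sum_{j\ne i^*}p(i,a,j)\max_bQ(j,b).$$

The algorithm, which descends from [2, 1], is

$$Q^{k+1}=(1-\alpha_k)Q^k+\alpha_kT_{\phi^k}Q^k,\qquad \phi^{k+1}=\operatorname{proj}_{[-B,B]}\big[\phi^k+\beta_kf(Q^{k+1})\big]. \tag{7}$$

Convergence to $\phi^*$ requires $B\ge|\phi^*|$. The choice $B=\max|w|$ in [9] ensures this when $\bar t\ge1$, but not in general: one state and one action with $w=1$ and $t=1/2$ give $\phi^*=2$. We therefore state the requirement as a hypothesis.

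**Theorem 2:** Suppose every chain is regular, $\bar t>0$ and $B\ge|\phi^*|$. Let the step sizes be positive, with $\alpha_k\to0$, $\beta_k/\alpha_k\to0$ and $\sum_k\beta_k=\infty$. Then $\phi^k\to\phi^*$ and $Q^k\to Q^*$, where $f(Q^*)=0$ and

$$Q^*(i,a)=\bar w(i,a)-\phi^*\bar t(i,a)+\sum_jp(i,a,j)\max_bQ^*(j,b). \tag{8}$$

The proof uses the standard weighted norm of [3] and the usual tracking argument for two time scales [4, 1]. See [5] for the MDP case with noise.

**Proof:** By (1), the MDP with rewards $\bar w-\phi^*\bar t$ has optimal score $0$. Theorem 1 gives it a Bellman solution $h$, which we shift so that $h(i^*)=0$. Put $Q^*(i,a)=\bar w(i,a)-\phi^*\bar t(i,a)+\sum_jp(i,a,j)h(j)$. Then $\max_bQ^*(j,b)=h(j)$, so (8) holds, $f(Q^*)=0$ and $T_{\phi^*}Q^*=Q^*$.

Next apply Theorem 1 with reward $-1$ at $i^*$ and $0$ elsewhere. The optimal score is $-c$, where $c=\min_\mu\Pi_\mu(i^*)>0$. We obtain a vector $g$ with $g(i^*)=0$ such that the numbers

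$$\xi(i,a)=c+\sum_jp(i,a,j)g(j)$$

satisfy $\xi(i,a)\le g(i)$ for $i\ne i^*$. The minimum of $g$ can therefore occur only at $i^*$, so $g\ge0$ and $\xi\ge c$. In the norm $\|Q\|_\xi=\max|Q(i,a)|/\xi(i,a)$,

$$|T_\psi Q-T_\psi Q'|(i,a)\le\|Q-Q'\|_\xi\sum_{j\ne i^*}p(i,a,j)g(j)=[\xi(i,a)-c]\,\|Q-Q'\|_\xi.$$

Thus $T_\psi$ is a contraction with modulus $1-\gamma$, where $\gamma=c/\max\xi$. Its unique fixed point $Q_\psi$ satisfies $Q_{\phi^*}=Q^*$ and $\gamma\|Q_\psi-Q_\chi\|_\xi\le|\psi-\chi|\,\|\bar t\|_\xi$.

For $\psi>\chi$ we have $T_\psi Q_\chi=Q_\chi-(\psi-\chi)\bar t\le Q_\chi$. Iterating the monotone map $T_\psi$ gives $Q_\psi\le Q_\chi-(\psi-\chi)\bar t$. With $t_0=\min\bar t$, there is therefore a constant $K$ such that

$$f(Q_\psi)=-m(\psi)(\psi-\phi^*),\qquad t_0\le m(\psi)\le K. \tag{9}$$

We use the following fact twice. Suppose $u_k\ge0$ and $u_{k+1}\le(1-c_k)u_k+o(c_k)$, where $0<c_k\le1$ and $\sum c_k=\infty$. Then $u_k\to0$, because for each $\eta>0$ we eventually have $(u_{k+1}-\eta)_+\le(1-c_k)(u_k-\eta)_+$.

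Take $k\ge1$ large enough that $\alpha_k\le1$ and $K\beta_k\le1$. Since $|\phi^k|\le B$, we have $\|Q^{k+1}\|_\xi\le(1-\gamma\alpha_k)\|Q^k\|_\xi+O(\alpha_k)$. Hence $Q^k$ is bounded and $\phi^{k+1}-\phi^k=O(\beta_k)$. For $u_k=\|Q^k-Q_{\phi^k}\|_\xi$ it follows that

$$u_{k+1}\le\|Q^{k+1}-Q_{\phi^k}\|_\xi+O(\beta_k)\le(1-\gamma\alpha_k)u_k+o(\alpha_k).$$

The step-size conditions give $\sum\alpha_k=\infty$, so $u_k\to0$ and $f(Q^{k+1})=f(Q_{\phi^k})+o(1)$. The projection does not increase the distance to $\phi^*$, so (7) and (9) give

$$|\phi^{k+1}-\phi^*|\le(1-t_0\beta_k)|\phi^k-\phi^*|+o(\beta_k).$$

Hence $\phi^k\to\phi^*$, and $Q^k\to Q_{\phi^*}=Q^*$. □

## 4. AN EXAMPLE

The MDP in Table 1 shows that Condition C is strictly weaker than the stacked-matrix hypothesis, even for regular chains. Only state 2 offers a choice.

| State | 1 | 2, action $a$ | 2, action $b$ | 3 | 4 |
|---|---|---|---|---|---|
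| Next state | 2 or 3 | 1 | 4 | 2 or 4 | 1 |

Table 1: Transitions of the example. Alternatives are equally likely.

Under $a$, the cycles $1,2,1$ and $1,3,4,1$ cover all states and have lengths 2 and 3. Under $b$, the cycles $1,2,4,1$ and $1,3,2,4,1$ do so with lengths 3 and 4. Both chains are regular, so Theorem 1 applies.

Now put $U_0=\{1\}$, $U_1=\{2,3\}$ and $U_2=\{2,4\}$, with indices modulo 3. Either policy sends $U_0$ into $U_1$, policy $b$ sends $U_1$ into $U_2$, and policy $a$ sends $U_2$ into $U_0$. For any $M$, one sequence of $M$ policies therefore sends $U_{-M}$ into $U_0$, and another sends $U_{1-M}$ into $U_1$. Their stacked matrix has two rows with disjoint supports, so its delta coefficient is 1. The hypothesis of [9] thus fails for every $M$.

## 5. CONCLUSIONS

Under Condition C, span convergence of VI and RVI follows from two uses of (4). The first bounds the span of the iterates. The second shows that the upper limit of the normalized iterates is their limit. The stacked-matrix hypothesis is therefore unnecessary under the regularity already assumed in [9].

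The contraction proof also yields an explicit rate under its stronger hypothesis. That rate is not part of the theorem's statement, and we do not derive one; see [15] for geometric convergence in general.

## APPENDIX A

**Definition 2.** The delta coefficient of a matrix $A$ whose rows are probability vectors is

$$1-\min_{i,j}\sum_l\min\{A(i,l),A(j,l)\}.$$

It is less than 1 exactly when every two rows are positive in a common column.

The hypothesis of Theorem 3 of [9] is that, for some $M\ge1$ and all policies $\mu_1,\dots,\mu_M,\nu_1,\dots,\nu_M$, the matrix obtained by stacking $P_{\mu_1}\cdots P_{\mu_M}$ on $P_{\nu_1}\cdots P_{\nu_M}$ has delta coefficient less than 1. The next lemma is needed only if that theorem is read without the standing regularity assumption.

**Lemma 2:** This hypothesis implies Condition C.

**Proof:** Take all $2M$ policies equal to $\mu$. Then every two rows of $A=P_\mu^M$ are positive in a common column. Place a token on each state. In each round move every token along a positive entry of $A$, keeping together tokens that have met. Any two groups can be sent to a common state in one round. After $n=|\mathscr S|$ rounds all tokens can thus be on one state $s$, so column $s$ of $A^n$ is positive. □

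## REFERENCES

[1] J. Abounadi, D. Bertsekas, and V. Borkar. Learning algorithms for Markov decision processes with average cost. *SIAM Journal on Control and Optimization*, vol. 40, pp. 681–698, 2001.

[2] D. P. Bertsekas. A new value iteration method for the average cost dynamic programming problem. *SIAM Journal on Control and Optimization*, vol. 36, pp. 742–759, 1998.

[3] D. P. Bertsekas and J. Tsitsiklis. *Neuro-Dynamic Programming*. Athena, Belmont, 1996.

[4] V. S. Borkar. Stochastic approximation with two time scales. *Systems and Control Letters*, vol. 29, pp. 291–294, 1997.

[5] S. Chandak, S. U. Haque, and N. Bambos. Finite-time bounds for two-time-scale stochastic approximation with arbitrary norm contractions and Markovian noise. arXiv:2503.18391, 2025.

[6] E. V. Denardo. A Markov decision problem. In *Mathematical Programming* (T. C. Hu and S. M. Robinson, eds.). Academic Press, New York, 1973.

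[7] A. Federgruen, P. J. Schweitzer, and H. C. Tijms. Contraction mappings underlying undiscounted Markov decision problems. *Journal of Mathematical Analysis and Applications*, vol. 65, pp. 711–730, 1978.

[8] S. Gaubert and J. Gunawardena. The Perron–Frobenius theorem for homogeneous, monotone functions. *Transactions of the American Mathematical Society*, vol. 356, pp. 4931–4950, 2004.

[9] A. Gosavi. Target-sensitive control of Markov and semi-Markov processes. *International Journal of Control, Automation, and Systems*, vol. 9, 2011.

[10] A. Hordijk, P. J. Schweitzer, and H. C. Tijms. The asymptotic behaviour of the minimal total expected cost for the denumerable state Markov decision model. *Journal of Applied Probability*, vol. 12, pp. 298–305, 1975.

[11] G. Hübner. Improved procedures for eliminating suboptimal actions in Markov programming by the use of contraction properties. In *Transactions of the 7th Prague Conference, 1974*. Dordrecht, 1978.

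[12] A. R. Odoni. On finding the maximal gain for Markov decision processes. *Operations Research*, vol. 17, pp. 857–860, 1969.

[13] M. L. Puterman. *Markov Decision Processes*. Wiley, New York, 1994.

[14] P. J. Schweitzer and A. Federgruen. The asymptotic behavior of undiscounted value iteration in Markov decision problems. *Mathematics of Operations Research*, vol. 2, pp. 360–381, 1977.

[15] P. J. Schweitzer and A. Federgruen. Geometric convergence of value-iteration in multichain Markov decision problems. *Advances in Applied Probability*, vol. 11, pp. 188–217, 1979.

[16] D. J. White. Dynamic programming, Markov chains, and the method of successive approximations. *Journal of Mathematical Analysis and Applications*, vol. 6, pp. 373–376, 1963.

[17] M. Zurek and Y. Chen. Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786, 2026.
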